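# A Short Proof for Online Display Ad Allocation with Smooth Delivery

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A display advertiser who wants a campaign spread over time can cap the number of impressions it receives by the end of each time interval. Bhalgat, Feldman and Mirrokni proved that, with free disposal, these nested constraints admit a deterministic online algorithm whose competitive ratio tends to $1-1/e$ as the capacity added in every interval grows. We give a short, self-contained proof of this guarantee. Our algorithm is greedy for a single potential, and its analysis is one charging argument followed by a telescoping sum. It uses no linear program, dual variables, exponential averages or merges, and it needs only the nonzero capacities to be large, not their increments. The same telescoping sum also shortens the analysis of the original smooth-exp algorithm, and gives it the ratio $1-(1+1/B)^{-B}$ when every increment is at least $B$.

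**Keywords:** Online Matching, Free Disposal, Smooth Delivery, Greedy Algorithms

## 1. INTRODUCTION

A publisher who sells a month of display advertising should not deliver it all in the first week. Bhalgat, Feldman and Mirrokni [1] model this requirement by nested capacities: at most $N(i,k)$ impressions from the first $k$ intervals count towards the welfare of advertiser $i$. Their main theorem [1, Theorem 3.2] says that an online algorithm, *smooth-exp*, attains the optimal ratio $1-1/e$ in the limit where all increments $N(i,k)-N(i,k-1)$ are large. The proof follows a vector of interacting dual variables for each advertiser through a sequence of merge operations.

**Our Results and Techniques.** We obtain the ratio $1-1/e$ from a direct greedy argument. Each advertiser keeps its impressions in a table, in which a weight displaced from one row is passed to the next. Let $V_r$ be the total weight in the first $r$ rows of all tables. Our algorithm, *smooth-layers*, is greedy for a geometrically weighted sum of the $V_r$. The usual charging argument for a greedy algorithm then gives one inequality, which telescopes to the result.

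If every nonzero capacity is at least $B$, the ratio is $1-1/e-O(1/\sqrt B)$ (Theorem 3.1). Large increments imply large capacities, so this covers every instance to which the theorem of [1] applies. The whole proof is in Section 3.2.

Since the theorem of [1] names a particular algorithm, we also prove it for that algorithm. If every increment is at least $B$, then smooth-exp has ratio at least $1-(1+1/B)^{-B}$ (Theorem 3.2). Neither proof relies on a result from [1] or on any other result about online allocation.

**Related Work.** Feldman *et al.* [3] introduced free disposal and solved the case of one interval with large capacities, pricing each advertiser by an exponential average of its best impressions. The shortest earlier route that we know to a $1-1/e$ guarantee for smooth delivery combines their theorem with an observation of Mehta *et al.* [11] (see also [7]): a large replenishment can be treated as a new advertiser. Written out, that route consists of the reduction, a feasible solution of the dual LP, and an estimate of how an exponential average changes when a weight is inserted at an arbitrary rank. The proof of Theorem 3.1 needs none of these steps. Its one estimate is that the weight leaving a row is no larger than any entry of that row.

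The closest work in technique is that of Patton [13]. For *fractional* allocation with a concave, diminishing-returns objective $f$, he runs continuous greedy on $\frac1{e-1}\int_0^1 e^s\,s f(x/s)\,ds$ and analyzes it by Fenchel duality. Our potential is a discrete counterpart of his mixture of rescaled objectives. What we add is the table, which lets this idea work for indivisible impressions and replaces duality by counting cells. The charging step follows the classical $1/2$ analysis of greedy allocation [9]. The recurrence over rows resembles the level-by-level analyses of BALANCE [6, 11]. Passing evicted items downwards to simulate all capacities at once is familiar from caching [10].

In models without free disposal, Feng, Niazadeh and Saberi [4] and Kang, Liu and Udwani [7] show that small replenishments can be batched when the initial inventory is large. Their work anticipates our weaker hypothesis, and the columns of our tables play the role of their batches. Hathcock *et al.* [5] obtain $1-1/e$ under polymatroid constraints for fractional allocations, and for small integral bids whose values equal their costs. Kesselheim *et al.* [8] prove the existence of optimal fractional algorithms by a minimax and martingale argument. See [12] for a recent account of primal-dual methods for free disposal.

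**Organization.** Section 2 fixes the model. Sections 3.1 and 3.2 present smooth-layers and its analysis, and Section 3.3 treats smooth-exp.

## 2. PRELIMINARIES

We use the model of [1]. Impressions arrive one at a time during $t$ consecutive intervals, and $T(j)$ is the interval of impression $j$. On arrival, $j$ reveals a weight $w(i,j)\ge0$ for each advertiser $i$, and is irrevocably assigned to at most one advertiser. Advertiser $i$ has known integer capacities
$$0=N(i,0)\le N(i,1)\le\dots\le N(i,t).$$
A set of impressions is *feasible* for $i$ if, for every $k$, at most $N(i,k)$ of its members arrive in the first $k$ intervals.

Under *free disposal*, an advertiser's welfare is the largest weight of a feasible subset of the impressions assigned to it. We write $\mathrm{ALG}$ for the total welfare obtained by the algorithm. We fix an optimal offline assignment that gives each advertiser a feasible set, and write $\mathrm{OPT}$ for its weight. (The LP in [1] is a network flow problem with integer capacities, so its value is also $\mathrm{OPT}$.) An algorithm has *ratio* $\rho$ if $\mathrm{ALG}\ge\rho\cdot\mathrm{OPT}$ on every arrival sequence.

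## 3. THE AD ALLOCATION ALGORITHM

### 3.1 The Smooth-Layers Algorithm

The algorithm takes positive integers $c$ and $d$ such that
$$d\,\lceil N(i,k)/c\rceil\le N(i,k)\qquad\text{for all } i,k. \tag{1}$$
Let $q=1+1/c$. Advertiser $i$ has a table with $d$ rows. During interval $k$ the table has $\lceil N(i,k)/c\rceil$ columns, and a newly created cell holds $0$.

To *insert* a weight into a table, carry it through rows $1,\dots,d$ in order. In each row, if the carried weight exceeds the smallest entry, swap the two. Discard the weight carried out of row $d$.

Let $V_r$ be the sum of the entries in rows $1,\dots,r$ of all the tables, with $V_0=0$, and let
$$\Phi=\sum_{r=1}^d q^{r-1}V_r .$$

> **Algorithm 1: One Iteration of Smooth-Layers**
>
> Choose an advertiser $i$ for which inserting $w(i,j)$ into the table of $i$ increases $\Phi$ the most. Assign $j$ to $i$ and perform this insertion.

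**Interpretation of the Algorithm.** The first $r$ rows of a table act as one list that always discards its smallest weight. Thus $V_r$ is what the advertisers would keep if they had about $r/c$ of their capacities. An algorithm that was greedy for $V_r$ alone would satisfy
$$\mathrm{OPT}\le V_r+c(V_r-V_{r-1}),$$
which says that row $r$ shrinks the gap to $\mathrm{OPT}$ by a factor of $q$. Chaining these inequalities over all rows would leave a gap of $q^{-d}\,\mathrm{OPT}$. We cannot be greedy for every $V_r$ at once. However, the chaining uses only one weighted sum of the inequalities, so it is enough to be greedy for the same weighted sum of the $V_r$.

### 3.2 Analysis of the Smooth-Layers Algorithm

**THEOREM 3.1.** *Under condition (1), smooth-layers has ratio $1-(1+1/c)^{-d}$. In particular, if every nonzero $N(i,k)$ is at least $B\ge1$, then $d=\lfloor\sqrt B\rfloor$ and $c=d+1$ satisfy (1) and give ratio at least*
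$$1-e^{-d/(d+2)}=1-1/e-O(1/\sqrt B).$$

We record two facts, which we use again in Section 3.3.

**FACT 1.** *Suppose that an algorithm stores some of the impressions assigned to $i$, that an impression can enter storage only on arrival, and that at most $N(i,k)$ are stored at the end of each interval $k$. Then the set stored at the end is feasible for $i$.*

Indeed, its members from the first $k$ intervals were all in storage at the end of interval $k$.

**FACT 2.** *If $q=1+1/c$ and $X_0=0$, then for all real $X_1,\dots,X_d$,*
$$\sum_{r=1}^d q^{r-1}\bigl(X_r+c(X_r-X_{r-1})\bigr)=c\,q^dX_d .$$

Indeed, the $r$-th term equals $c\,(q^rX_r-q^{r-1}X_{r-1})$.

PROOF. (Theorem 3.1) No cell ever decreases. Let $y(i,r,s)$ be the final entry in row $r$ and column $s$ of the table of $i$, and let $g_j\ge0$ be the increase of $\Phi$ when $j$ is assigned.

Suppose that $j$ is the $l$-th impression, in order of arrival, that the optimum gives to $i$. Then $l\le N(i,T(j))$, so column $\lceil l/c\rceil$ of the table of $i$ exists when $j$ arrives. Inserting $w(i,j)$ into this table would increase $V_r$ by $w(i,j)$ minus the weight carried out of row $r$. That weight is at most every entry of row $r$, and hence at most $y(i,r,\lceil l/c\rceil)$. The greedy choice therefore gives
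$$g_j\ \ge\ \sum_{r=1}^d q^{r-1}\bigl(w(i,j)-y(i,r,\lceil l/c\rceil)\bigr).$$

Sum this over the impressions assigned by the optimum. The left sides add up to at most the final $\Phi$, and each column occurs at most $c$ times on the right. So the final values $V_r$ satisfy
$$\sum_{r=1}^d q^{r-1}V_r\ \ge\ \sum_{r=1}^d q^{r-1}\bigl(\mathrm{OPT}-c(V_r-V_{r-1})\bigr).$$
By Fact 2 and $\sum_{r=1}^d q^{r-1}=c(q^d-1)$, this says that $V_d\ge(1-q^{-d})\,\mathrm{OPT}$. By (1) and Fact 1, $\mathrm{ALG}\ge V_d$.

Finally, take $d=\lfloor\sqrt B\rfloor$ and $c=d+1$. Condition (1) is trivial for a capacity of $0$, and a capacity $N\ge d^2$ satisfies $d\lceil N/c\rceil\le d(N+d)/(d+1)\le N$. Also $q^{-d}=\bigl(1-\frac1{d+2}\bigr)^d\le e^{-d/(d+2)}$. □

### 3.3 The Smooth-Exp Algorithm

We now prove the guarantee for the algorithm of [1] itself. Theorem 3.1 does not depend on this section.

For a list $S$ of $c$ weights $w_1\ge\dots\ge w_c\ge0$, put $q=1+1/c$ and $E_c=q^c$. Recall that $E_c$ increases to $e$. The *exponential average* of $S$ is
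$$\delta(S)=\sum_{r=1}^c a_rw_r,\qquad a_r=\frac{q^{r-1}}{c\,(E_c-1)},$$
and the coefficients $a_r$ sum to $1$.

We need two inequalities about $\delta$. Part (a) below is the estimate of [3], which we derive from Fact 2. Part (b) is the key lemma of [1] (Lemma 3.3 there). We reduce it to convexity by integrating over weight thresholds, a device used for free disposal in [2].

**LEMMA 3.1.** *(a) If $S'$ is obtained from $S$ by replacing $w_c$ with a weight $w\ge w_c$, then $\delta(S')\ge\delta(S)$ and*
$$w-\delta(S)+c\bigl(\delta(S')-\delta(S)\bigr)\le\frac{w-w_c}{1-1/E_c}.$$
*(b) If $S$ is the multiset union of nonempty lists $S_1$ and $S_2$, then*
$$|S|\,\delta(S)\le|S_1|\,\delta(S_1)+|S_2|\,\delta(S_2).$$

PROOF. (a) Let $X_r$ be the increase in the sum of the $r$ largest entries. Then $X_r\ge w-w_r$, because $S'$ contains $w,w_1,\dots,w_{r-1}$. Also, $X_r-X_{r-1}$ is the increase in the $r$-th largest entry, which is nonnegative. Hence $\delta(S')\ge\delta(S)$, and the left side is at most $\sum_r a_r\bigl(X_r+c(X_r-X_{r-1})\bigr)$. By Fact 2 this sum equals $X_c/(1-1/E_c)$, and $X_c=w-w_c$.

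(b) For $0\le x\le1$ let $G_c(x)=(E_c^{\,x}-1)/(E_c-1)$. This is convex in $x$. It is nonincreasing in $c$, being the slope of the chord of the concave function $u\mapsto u^x$ over $[1,E_c]$.

Let $S,S_1,S_2$ have sizes $c,c_1,c_2$, and let $x,x_1,x_2$ be the fractions of their entries that exceed a threshold $\theta$. Since $cx=c_1x_1+c_2x_2$,
$$c\,G_c(x)\le c_1G_c(x_1)+c_2G_c(x_2)\le c_1G_{c_1}(x_1)+c_2G_{c_2}(x_2).$$
Now $a_1+\dots+a_r=G_c(r/c)$, so $\delta(S)=\int_0^\infty G_c(x)\,d\theta$, and likewise for $S_1$ and $S_2$. Integrating over $\theta$ gives (b). □

**Algorithm.** Each advertiser $i$ has a stack of *blocks*, and a block consists of a list $S$ and a price $P$. At the start of interval $k$, a block with $N(i,k)-N(i,k-1)$ zeros and price $0$ is pushed onto the stack. Let $P_i$ be the price of the top block.

> **Algorithm 2: One Iteration of Smooth-Exp [1]**
>
> 1. Let $z_j=\max\{0,\max_i(w(i,j)-P_i)\}$. If $z_j=0$, leave $j$ unassigned and end the iteration. Otherwise assign $j$ to a maximizing advertiser $i$.
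> 2. In the top block of $i$, replace the smallest entry of $S$ by $w(i,j)$. Then set $P\leftarrow\max\{P,\delta(S)\}$.
> 3. While the top block has a block directly beneath it whose price is no higher, merge the two. The merged block has the union of their lists and the size-weighted average of their prices.

In the notation of [1], the blocks are the sets $S(i,l)$ with $\beta(i,l)$ active, and their prices are the sums $\sum_{p\ge l}\beta(i,p)$. The maximum in step 2 is explicit in [1] for iterations with a merge. For the other iterations it expresses their requirement that the current variable never decreases [1, Fact 2].

**THEOREM 3.2.** *If $N(i,k)-N(i,k-1)\ge B\ge1$ for all $i$ and all $1\le k\le t$, where $B$ is an integer, then smooth-exp has ratio $\rho=1-(1+1/B)^{-B}$.*

PROOF. Let $D=\sum_j z_j+\sum_{\text{blocks}}|S|\,P$, where $j$ ranges over the impressions seen so far. This is the dual objective of [1], and the two invariants below are also theirs. We show that its final value satisfies $\mathrm{OPT}\le D\le\mathrm{ALG}/\rho$.

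*Upper bound.* Every block satisfies $P\ge\delta(S)$. This holds for a new block, it is restored in step 2, and merges preserve it by Lemma 3.1(b).

Suppose that step 2 puts a weight $w$ into a list $S$ of size $c$ and price $P$, producing $S'$. Then $w>P\ge\delta(S)\ge w_c$, so Lemma 3.1(a) applies. We have $z_j\le w-\delta(S)$, and the price rises by at most $\delta(S')-\delta(S)$. Since $c\ge B$, the lemma shows that $D$ rises by at most $(w-w_c)/\rho$, while the stored weight rises by $w-w_c$. Pushes and merges change neither quantity. So $\rho D$ is at most the final stored weight, which is at most $\mathrm{ALG}$ by Fact 1.

*Lower bound.* In interval $k$, number the positions in the stack of $i$ as $1,\dots,N(i,k)$ from the bottom, and give each position the price of its block. We claim, by induction, that between iterations the prices are nonincreasing from bottom to top, and that no iteration lowers the price of a position.

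Pushing a block of price $0$ preserves the order. An iteration without a merge can only raise the top price. In an iteration with merges, let $P^-$ be the price of the last block absorbed. It is the highest old price of any position in the new top block, and the last merge averages it with a price that is at least $P^-$. So no price falls. In both cases the stopping rule of step 3 restores the order, which proves the claim.

If $j$ is the $l$-th impression that the optimum gives to $i$, then position $l$ exists when $j$ arrives. At that moment, by the claim,
$$w(i,j)\le z_j+P_i\le z_j+(\text{final price of position } l \text{ of } i).$$
Summing over the optimum uses each $z_j$ and each position at most once, so $\mathrm{OPT}\le D$. □

We close with two remarks, neither of which is used above. First, Kalyanasundaram and Pruhs [6] proved that no deterministic algorithm has a ratio above $1-(1+1/B)^{-B}$, even with one interval, weights in $\{0,1\}$ and all capacities equal to $B$. So the constant in Theorem 3.2 is optimal among deterministic algorithms for every $B$. Smooth-layers attains the same constant, with $c=d=B$, whenever $B$ divides all capacities.

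Second, [1, Lemma 3.5] announces a barrier of $1/2$ for deterministic algorithms when $N(i,k)$ is required to be large for large $k$. That requirement allows small nonzero capacities in the early intervals. Theorem 3.1 shows that once these are excluded, small increments are no obstacle.
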